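\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Adv}{\operatorname{Adv}}

\title{A Superlinear Lower Bound for Black-Box Solvers of Uniformly
Elliptic Isaacs Difference Equations in Dimension Nine and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Cordes condition, discretized Hamilton--Jacobi--Bellman and
Isaacs equations admit solvers of nearly optimal complexity. We prove that,
for Isaacs equations, uniform ellipticity cannot take the place of this
condition. For every dimension $d\ge9$ there are an ellipticity constant and
an exponent $\gamma>0$ with the following property. Any deterministic or
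randomized algorithm which accesses the Hamiltonian through pointwise values
and linearisations needs, in the worst case, at least $ch^{-d-\gamma}$
evaluations to solve the standard $(2d+1)$-point scheme with mesh size $h$.
This holds for bounded data, for a tolerance of order $h^2$ at a single
point, and with all other computation free of charge. The hard Hamiltonians
are nonconvex, and their control sets grow as $h\to0$. The proof embeds an
iterated Boolean function with short unambiguous certificates into a
multiscale family of sub- and supersolutions.
\end{abstract}

\section{Introduction}
Let $\Omega=(-5,5)^d$, let $h=1/n$ with $n\in\mathbb N$, and let
$\Omega_h=\Omega\cap h\mathbb Z^d$, a grid with $N\simeq h^{-d}$ points. We
study the cost of solving the discrete Isaacs equation
\begin{equation}\label{eq:isaacs}
F(x,\delta^2u_h(x))=0\quad\text{in }\Omega_h,\qquad
u_h=0\quad\text{on }\partial\Omega\cap h\mathbb Z^d.
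\end{equation}
Here $\delta^2u$ is the vector with entries
$\delta_i^2u(x)=h^{-2}(u(x+he_i)-2u(x)+u(x-he_i))$, and
\begin{equation}\label{eq:F}
F(x,\xi)=\min_\alpha\max_\beta
\big(A^{\alpha\beta}(x)\cdot\xi-f^{\alpha\beta}(x)\big),
\qquad A^{\alpha\beta}(x)\in[\nu,1]^d,
\end{equation}
with finite control sets and an ellipticity constant $\nu>0$. If one control
set is a singleton, \eqref{eq:isaacs} is a Hamilton--Jacobi--Bellman (HJB)
equation. The scheme is monotone, obeys the comparison principle and has a
unique solution \cite{KT}.

\begin{definition}[Cordes condition]
The Hamiltonian \eqref{eq:F} satisfies the Cordes condition with parameter
$\varepsilon\in(0,1]$ if each coefficient vector $A$ satisfies
\begin{equation}\label{eq:cordes}
(d-1+\varepsilon)|A|^2\le(A_1+\dots+A_d)^2.
\end{equation}
\end{definition}

This condition makes the operator near to the Laplacian \cite{MPS}. It
underlies the finite element methods of \cite{SS,Wu} for HJB equations and of
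\cite{KS} for Isaacs equations. For the linear systems in the semi-smooth
Newton method, Smears \cite{Smears} analysed domain decomposition, and Gao
and Wu \cite{GW} proposed auxiliary space preconditioners built from Poisson
solvers. Outside the Cordes class, policy iteration \cite{BMZ} and multigrid
methods \cite{Hoppe,AD,HW} are applied to monotone schemes. Each linear
system that arises there can be solved in $N^{1+o(1)}$ operations \cite{KMP},
and nonlinear Jacobi iteration solves \eqref{eq:isaacs} to polynomial accuracy
in $O(h^{-2}\log N)$ sweeps. It is natural to ask whether uniform ellipticity
alone allows the nonlinear problem to be solved at a cost of $N^{1+o(1)}$.

We answer this question negatively in the following model.

\begin{definition}[black-box solver]
An \emph{evaluation} at $(x,\xi)\in\Omega_h\times\mathbb R^d$ returns the germ
of $F(x,\cdot)$ at $\xi$, and so its value and its linearisations. A
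\emph{black-box solver} is a deterministic or randomized algorithm which
learns about $F$ only through adaptively chosen evaluations. All its other
operations are free.
\end{definition}

\begin{theorem}[superlinear lower bound]\label{thm:main}
Let $d\ge9$. There are $\nu,\gamma,c>0$, depending only on $d$, such that the
following holds for all small $h$. Suppose that, for every Hamiltonian
\eqref{eq:F} with $\max_x|F(x,0)|\le1$, a black-box solver returns $u_h(0)$
with error at most $ch^2$ with probability at least $2/3$. Then in the worst
case it makes at least $ch^{-d-\gamma}$ evaluations.
\end{theorem}

Hence an iteration that uses $O(N)$ evaluations per step needs at least a
multiple of $h^{-\gamma}$ steps. This applies to semi-smooth Newton methods
with any damping and any preconditioner, and to nonlinear multigrid cycles
with that cost. Under \eqref{eq:cordes}, by contrast, $O(N\log^2N)$
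evaluations suffice (Proposition \ref{prop:cordes}).

The constants $\nu$ and $\gamma$ obtained below are extremely small. The
control sets grow as $h\to0$. The Hamiltonians are neither convex nor concave,
so nothing is asserted about HJB equations. The proof does not cover
$3\le d\le8$; for $d=2$, uniform ellipticity implies \eqref{eq:cordes}.

Earlier lower bounds concern particular algorithms on general game graphs
\cite{Friedmann}, or black-box fixed points of general Lipschitz maps
\cite{HPV}. For maximum-norm contractions, polynomial upper bounds on the
number of queries were found in \cite{CLY}. We know of no earlier lower bound
$N^{1+c}$ for uniformly elliptic schemes.

The proof starts from Boolean functions whose unambiguous certificates are
much shorter than their query complexity \cite{Savicky,GPW,AKK}. In our
equations each small cube reads one variable, and the solution itself tells
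the cube which variable to read. There need only be enough cubes to hold a
certificate, whereas a solver has to find that certificate. This use of a
unique fixed point was suggested by the non-causal processes of
\cite{BW,AMP}. The multiscale construction is in the spirit of the
nonuniqueness examples of Nadirashvili \cite{Nadirashvili} and Safonov
\cite{Safonov}, although their results are not used.

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:red} deduces
Theorem \ref{thm:main} from the existence of a family of barriers. The family
is constructed in Section \ref{sec:con} and analysed in Section
\ref{sec:ana}.

Throughout, $c$ and $C$ denote positive constants independent of $h$, of the
number $L$ of levels and of the Boolean inputs. We write $C_d$ for a constant
that is fixed by $d$ before the other parameters of the construction are
chosen.

\section{Preliminaries}\label{sec:pre}
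\subsection{Solvers under the Cordes condition}
For comparison, we record the discrete form of Campanato's argument; see
\cite{MPS,SS}.

\begin{proposition}[upper bound under the Cordes condition]\label{prop:cordes}
Assume \eqref{eq:cordes} and $|F(x,0)|\le1$. For each fixed $s$, the solution
can be found with maximum error $h^s$ from $O(N\log^2N)$ evaluations.
\end{proposition}
\begin{proof}
Let $\hat F(x,\xi)$ be the number $t$ with $F(x,\xi-t\mathbf1/d)=0$. Bisection
finds it to polynomial accuracy in $O(\log N)$ evaluations. Since
\eqref{eq:cordes} defines a convex cone of positive vectors,
$\hat F(x,\xi)-\hat F(x,\xi')=A\cdot(\xi-\xi')$ for some $A$ in this cone with
$\sum A_i=d$. For $\vartheta=(d-1+\varepsilon)/d$ we get
$|\vartheta A-\mathbf1|^2\le1-\varepsilon$.

The matrices $\delta_i^2$ commute and are negative definite. Thus
$\sum_i\|\delta_i^2v\|_2^2\le\|\Delta_hv\|_2^2$, where
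$\Delta_h=\sum_i\delta_i^2$. The map
$v\mapsto v-\vartheta\Delta_h^{-1}\hat F(\cdot,\delta^2v)$ therefore contracts
the norm $\|\Delta_h\cdot\|_2$ by $\sqrt{1-\varepsilon}$, and $O(\log N)$
iterations suffice.
\end{proof}

\subsection{Subcube partitions and query complexity}
A \emph{subcube partition of width $m$} for $g:\{\pm1\}^T\to\{\pm1\}$ is a
partition of $\{\pm1\}^T$ into sets on which $g$ is constant, each obtained by
fixing at most $m$ variables. Two different members fix some common variable
to opposite values.

Let $\Adv(g)$ be the general adversary bound. We use only the following facts.
\begin{itemize}
\item[(A1)] $\Adv(g)$ equals the bounded-error quantum query complexity of $g$
up to absolute factors \cite{HLS,Reichardt}. In particular, a randomized
algorithm with error at most $1/3$ must read $c\Adv(g)$ variables.
\item[(A2)] $\Adv(f\circ g)\ge\Adv(f)\Adv(g)$ when $g$ is applied to disjoint
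blocks of variables. The product of $k$ variables has adversary bound $k$
\cite{HLS}.
\item[(A3)] The ratio of $\Adv(g)$ to the least width of a subcube partition of
$g$ is unbounded. This follows from (A1) and \cite{AKK}, where total functions
of width $m\to\infty$ and quantum query complexity at least $m^{3/2-o(1)}$ are
constructed.
\end{itemize}

For a Boolean function $G$ with variables indexed by $\mathcal V$, let $G_L$ be
its $L$-fold composition. Its inputs are $z=(z_\alpha)_{\alpha\in\mathcal V^L}$.
An \emph{address} is a word over $\mathcal V\cup\{*\}$ of length at most $L$. Put
$z_\alpha=1$ if $\alpha$ contains $*$. For the other words of length less than
$L$, define recursively
\begin{equation}\label{eq:rec}
z_\alpha=G\big((z_{\alpha v})_{v\in\mathcal V}\big).
\end{equation}
The empty word has value $G_L(z)$. We shall have $G(\mathbf1)=1$, so that
\eqref{eq:rec} also holds for words containing $*$.

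\subsection{Piecewise smooth functions}
The functions constructed below are finite sums of products of continuous,
piecewise smooth functions of one variable. We write $J_if(x)$ for the jump of
$\partial_if$ at $x$ in direction $i$; it is negative at a concave kink.
Inequalities for $\partial_{ii}f$ on open sets are understood in the sense of
distributions.

A direction $i$ is \emph{flat} for a piecewise multilinear $f$ at $x$ if
$J_if(x)=0$. This holds if $x_i$ is not a breakpoint. It also holds if, near
$x$, the function vanishes on the coordinate hyperplane through $x$ normal to
some $e_j$, $j\ne i$. By continuity along hyperplanes, we have the following
principle.
\begin{itemize}
\item[(S)] Suppose that the jump and the one-sided second derivatives of $f$ in
direction $i$ are nonpositive at $x$. Let $\partial_{ii}\zeta\le-c$ near $x$,
and let $J_i\zeta(x)<0$ if $x_i$ is a breakpoint of $f$. Then
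$\partial_{ii}(f+\zeta)\le-c/2$ near $x$.
\end{itemize}

\section{Reduction to a family of barriers}\label{sec:red}
The proof of the next proposition occupies Sections \ref{sec:con} and
\ref{sec:ana}.

\begin{proposition}[barriers]\label{prop:bar}
Let $d\ge9$. There are $r\in(0,1)$ and a Boolean function $G$ with
$\Adv(G)\ge2r^{-d}$ such that the following holds for each $L\ge1$. There are
disjoint cubes in $\Omega$, called leaves, and smooth functions $\tilde u_z^\pm$
for the inputs $z$ of $G_L$. Each input assigns to each leaf an address $\alpha$
of length $L$, and an amplitude $a\ne0$ determined by the leaf and $\alpha$.
For $h\le cr^L$, $x\in\Omega_h$ and inputs $z,z'$, write
$\xi_z^\pm=\delta^2\tilde u_z^\pm(x)$ and $\eta=\xi_z^+-\xi_{z'}^-$. Then:
\begin{itemize}
\item[(B1)] $|\tilde u_z^\pm|\le C$ in $\overline\Omega$,
$\tilde u_z^-\le0\le\tilde u_z^+$ on $\partial\Omega$, and
$|\tilde u_z^\pm(0)-2G_L(z)|\le1$.
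\item[(B2)] $\min_i\eta_i\le-c|\eta|$, unless $x$ lies in a leaf with
$\alpha=\alpha'$ and $az_\alpha<0<az'_\alpha$.
\item[(B3)] Let $x$ lie in a leaf. If $\alpha=\alpha'$, then
$|\eta|\le C|a|r^{-2L}$. If the addresses first differ in entry $L-j$, then
$|\eta|\ge c2^j(|a|+|a'|)r^{-2L}$.
\end{itemize}
Here primes indicate the quantities that belong to $z'$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main} (superlinear lower bound)]
Take the largest $L$ with $h\le cr^L$.

\emph{Step (i): the Hamiltonians.} For $\nu_0\in(0,1)$ put
\[
M^-(\xi)=\min_{A\in[\nu_0,1]^d}A\cdot\xi,\qquad M^+(\xi)=-M^-(-\xi),\qquad
M(\xi)=M^-(\xi)-\tfrac{\nu_0}2|\xi|_1.
\]
Choose $\nu_0$ so small that the inequality in (B2) implies $M^-(\eta)\le0$.
As in McShane's extension formula \cite{McShane}, set
\[
F^0(x,\xi)=\min_yM^+(\xi-\xi_y^+),
\]
where $y$ runs over all inputs. Outside the leaves let $F^z=F^0$. In a leaf let
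\begin{equation}\label{eq:Fz}
F^z(x,\xi)=\max\Big\{F^0(x,\xi),\ \max_{y\in\mathcal Y(z)}M(\xi-\xi_y^-)\Big\},
\end{equation}
where $\mathcal Y(z)$ consists of the inputs $y$ whose address and amplitude at
this leaf satisfy $ay_\alpha>0$ and $y_\alpha=z_\alpha$. By distributivity,
$F^z/2$ has the form \eqref{eq:F} with $\nu=\nu_0/4$.

\emph{Step (ii): the solution determines $G_L(z)$.} Taking $y=z$ gives
$F^0(x,\xi_z^+)\le0$. If $y\in\mathcal Y(z)$, the pair $(z,y)$ is not exceptional
in (B2), so $M(\xi_z^+-\xi_y^-)\le0$. Thus $F^z(x,\xi_z^+)\le0$.

If $x$ lies in a leaf with $az_\alpha>0$, then $z\in\mathcal Y(z)$ and
$F^z(x,\xi_z^-)\ge0$. Otherwise no pair $(y,z)$ is exceptional, and
$F^0(x,\xi_z^-)=-\max_yM^-(\xi_y^+-\xi_z^-)\ge0$. The comparison principle and
(B1) now give
\begin{equation}\label{eq:sign}
\tilde u_z^-\le u_h\le\tilde u_z^+,\qquad G_L(z)\,u_h(0)\ge1.
\end{equation}

\emph{Step (iii): an evaluation depends on boundedly many variables.} Fix $x$
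in a leaf and $\xi\in\mathbb R^d$. Call an input $y$ relevant if
$M(\xi-\xi_y^-)\ge F^0(x,\xi)$. This notion does not involve $z$, and only
relevant inputs affect the germ of \eqref{eq:Fz} at $\xi$. Since
$F^0(x,\xi)\ge F^0(x,\xi_y^-)+M^-(\xi-\xi_y^-)$, a relevant input of amplitude
$a$ satisfies
\[
\tfrac{\nu_0}2|\xi-\xi_y^-|_1\le-F^0(x,\xi_y^-)\le C|a|r^{-2L}.
\]
The last inequality follows from (B2) and the first part of (B3). That part
also gives $|\xi_y^+-\xi_y^-|\le C|a|r^{-2L}$. Hence two relevant inputs satisfy
\[
|\xi_y^+-\xi_{y'}^-|\le C(|a|+|a'|)r^{-2L}.
\]
By the second part of (B3), their addresses agree except in the last $C$
entries. The evaluation is therefore determined by at most $C$ variables
$z_\alpha$, whose indices depend only on $(x,\xi)$.

\emph{Step (iv): conclusion.} By (B1), $|F^z(x,0)|\le C_0h^{-2}$. The Hamiltonian
$(2C_0)^{-1}h^2F^z(x,C_0h^{-2}\xi)$ is admissible in the theorem, and its
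solution is $h^2u_h/C_0$. By \eqref{eq:sign}, a solver with tolerance
$h^2/(2C_0)$ computes $G_L(z)$. By Step (iii), (A1) and (A2), it makes at least
$c\Adv(G)^L\ge c(2r^{-d})^L$ evaluations. This proves the theorem with
$\gamma=\log2/\log(1/r)$.
\end{proof}

\begin{remark}[fixed relative accuracy]
Before the rescaling in Step (iv), we have $\|u_h\|_\infty\le C$ and
$|u_h(0)|\ge1$. The bound therefore already applies to the task of reducing the
maximum error of the zero initial guess by a fixed factor.
\end{remark}

\section{Construction of the barriers}\label{sec:con}
Fix $d\ge9$ and $\rho=10^{-3}/d$. We first build one level of the construction
and then iterate it.

\subsection{Registers}
By (A3), choose $g:\{\pm1\}^T\to\{\pm1\}$ and a subcube partition of width
$m\ge1$ with $\Adv(g)\ge8(40/\rho)^dm$. For a large even $P$, to be fixed in
\eqref{eq:par}, put
\[
\mathcal V=[P]\times[T]\times[T],\qquad
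G(z)=\prod_{s=1}^P\prod_{t=1}^Tg(z_{s,t,1},\dots,z_{s,t,T}).
\]
Then $G(\mathbf1)=1$. The \emph{state} $\sigma$ of $z$ is the list of the $PT$
subcubes that contain its blocks. It determines the value of $G$, which we
denote by $G(\sigma)$.

Give each $s\in[P]$ an ordered list of $T(m+1)$ \emph{registers}. In round
$t=1,\dots,T$, take the first $T$ unused registers of this list. The $j$th of
them reads the variable $(s,t,j)$, and becomes used, exactly when the subcube
of the block $(s,t)$ fixes this variable. Since a round uses at most $m$
registers, the list is long enough. Registers that are never used are said to
read $*$, with value $1$, in round $T+1$.

Now replace every register by two twins that read the same variable and have
opposite signs. There are $B=2PT(m+1)$ registers in all. Let
$\omega_t=10^{T+1-t}$. If register $k$ has sign $\epsilon_k$ and reads $v$ in
round $t$, put
\[
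\Lambda_k(\sigma)=\epsilon_k\omega_t,\qquad U_k(\sigma)=\Lambda_k(\sigma)z_v.
\]
Its \emph{digit} is $D_k(\sigma)=((t-1)T+j)/T^2$ if $v=(s,t,j)$, and
$D_k(\sigma)=0$ if $v=*$. For a given register, the digit determines both $v$
and $\Lambda_k$. For two states we write $\Delta f=f(\sigma)-f(\sigma')$.

\begin{lemma}[dominant register]\label{lm:reg}
For $\sigma\ne\sigma'$ there is $\omega\ge10$ such that $\Delta U_l=2\omega$ for
some $l$, and $|\Delta U_k|\le1.1\,\omega$ whenever $\Delta D_k\ne0$.
\end{lemma}
\begin{proof}
Let $t$ be the first round in which the states differ, and let
$\omega=\omega_t$. In this round both states offer the same registers to the
same variables. Two different subcubes fix a common variable to opposite
values, and one of the twins that read it has $\Delta U_l=2\omega$. If
$\Delta D_k\ne0$, then register $k$ is unused before round $t$, and is used in
round $t$ by at most one of the states. So
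$|\Delta U_k|\le\omega_t+\omega_{t+1}$.
\end{proof}

Set $r=\rho/(20\lceil B^{1/d}\rceil)$. Since $B\le4PTm$, (A2) gives
\begin{equation}\label{eq:adv}
\Adv(G)\ge PT\Adv(g)\ge2(40/\rho)^dB\ge2r^{-d}.
\end{equation}

\subsection{The background}
Let $\mathcal C=\{2\rho+20rj:0\le j<\lceil B^{1/d}\rceil\}$. Give the registers
distinct centres $x^k\in\mathcal C^d$, and let $y=\iota_k(x)=(x-x^k)/r$ be their
local coordinates. The \emph{core} of register $k$ is $\{|y|_\infty<3\}$.

Put $I^-=\{2,3,4\}$, $I^+=\{5,\dots,d-2\}$, $I=I^-\cup I^+$ and
$x'=(x_1,\dots,x_{d-2})$. Let $\theta(t)=(1-|t|)_+$ and
$\chi(t)=\min\{1,(6-|t|)_+\}$. Define
\begin{gather*}
\Pi=\theta(x_{d-1})\theta(x_d),\qquad
S=\theta(x_{d-1}-1)\theta(x_d)-\theta(x_{d-1})\theta(x_d-1),\\
E=\theta(x_1/\rho)\,\Pi\,
\Big(\prod_{i\in I}\theta(x_i)+\prod_{i\in I}\theta(x_i/4)\Big),\qquad
Y=\prod_{i=1}^d\chi(x_i).
\end{gather*}
With $\lambda=120d\,8^dr$, the \emph{background} of a state is
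\begin{equation}\label{eq:v}
v_\sigma=G(\sigma)E+\sum_k\big(U_kY+D_kSY+\lambda U_kE\big)\circ\iota_k.
\end{equation}
The first term and the $B$ summands have disjoint supports. Each register
carries a plateau of height $U_k$, a saddle that encodes its digit, and a small
copy of the peak $E$. We regard all numbers $c+rt$, with $c\in\mathcal C$ and
$t\in\{0,\pm\rho,\pm1,\dots,\pm6\}$, as breakpoints of the background.

The \emph{terminals} are the origin and, for each register, the points with
$|y_i|=5$ for $i\le d-2$ and $y_{d-1},y_d\in\mathbb Z\cap[-6,6]$.

\begin{lemma}[flat directions]\label{lm:flat}
At every point of $(-1,1)^d$ that is neither a terminal nor in a core, some
direction is flat for all $v_\sigma$.
\end{lemma}
\begin{proof}
On the support of $E$, some $x_i$ is nonzero. Either direction $i$ is flat, or
$x_1=\pm\rho$ and $E$ vanishes on this hyperplane.

On the support of $E\circ\iota_k$ outside the core, some $i\in I$ has
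$3\le|y_i|\le4$, and $Y$ and $S$ are constant in the directions $I$. If
$|y_i|<4$, use direction $i$. Otherwise use another direction in $I$.

On the rest of the support of $Y\circ\iota_k$, a point that is not a terminal
has a coordinate that is not a breakpoint of $Y$ or $S$, or else has a
coordinate $\pm6$, where $Y$ vanishes. Elsewhere the background is zero.
\end{proof}

\subsection{The wires}
Differences of backgrounds can be convex in all directions at a terminal. We
repair this by changing the background near finitely many segments.

\begin{lemma}[wiring]\label{lm:wire}
Let $\lambda\le1$. There are $\delta>0$, a finite set $Z\subset\mathbb R$, and
functions $\Theta_\sigma=v_\sigma+W_\sigma$, multilinear on the cells of a common
tensor grid of spacing at least $\delta$, with the following properties.
\begin{itemize}
\item[(a)] $|W_\sigma|\le C_d\omega_1$, and $W_\sigma$ is supported in
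$[-0.6,0.6]^d$.
\item[(b)] The intervals $[t-2\delta,t+2\delta]$, $t\in Z$, are disjoint, lie
in $(-1,1)$, and avoid $\mathcal C+r([-3,3]\cup\{\pm8\})$. Their only grid
coordinates are $t$ and $t\pm\delta$. On the support of $W_\sigma$, all but at
most one of the $x_i$, $i\in I$, lie within $\delta$ of $Z$.
\item[(c)] For all $\sigma,\sigma'$ and all $x\in(-1,1)^d$ outside the cores,
$J_i(\Theta_\sigma-\Theta_{\sigma'})(x)\le0$ for some $i$.
\end{itemize}
\end{lemma}

\begin{proof}
A coordinate of a chosen point is \emph{fresh} if it differs from the
breakpoints of the background and from all other chosen coordinates.

\emph{Step (i): stubs.} From each terminal of a register, draw a segment
parallel to $e_1$ away from the centre, ending where $6<|y_1|<7$. From the
origin draw such a segment ending where $-2\rho<x_1<-\rho$. Call these segments
\emph{stubs}. Give their ends fresh first coordinates, in such a way that the
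lengths of the register stubs increase with $x_2$.

On a stub, let $\Theta_\sigma$ be the affine continuation of $v_\sigma$ from the
other side of the terminal. Its value at the end is denoted by $R(\sigma)$. For
the origin, $|R|\le6$. For register $k$, we have $R=U_kY+D_kSY$, evaluated at
the terminal.

\emph{Step (ii): trees.} For each stub take a binary formula that forms a
maximum over all registers $l$ and then a minimum over all states $\tau$.
Represent each of its gates by a point with $d$ fresh coordinates, very close
to the end of the stub. The root gate is given a larger second coordinate than
that end. Represent the input $(\tau,l)$ by an \emph{anchor}. This is a point
with $d$ fresh coordinates, very close to the point of register $l$ with
\[
y_1=0,\qquad y_i=7/2\ \ (i\in I),\qquad y_{d-1}=y_d=-1/2.
\]
There $S=0$ and $E\ge8^{-d}$ in local coordinates. The background at the anchor
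is therefore $X_{\tau l}(\sigma)=(1+\lambda e_{\tau l})U_l(\sigma)$, with
$8^{-d}\le e_{\tau l}\le2$.

Join the end of the stub to the root gate, and each gate to its two inputs, by
a staircase that changes each coordinate once. Every staircase finishes with
the directions $1,6,7$. It starts with $2,3$, except that the second staircase
leaving a gate starts with $4,5$. For each step $p\to p'$ of a staircase, its
\emph{link} is the segment that starts at $p'$, passes through $p$, and ends at
a \emph{ground point} on the boundary of $[-1/2,1/2]^d$. Stubs and links are
called \emph{wires}.

All vertices of staircases satisfy $|x_1|>\rho$, so the background vanishes
near the ground points. Moreover, each link either has at least $d-3$ fresh
fixed coordinates, or lies in a hyperplane $x_1=\mathrm{const}$ near which the
background vanishes.

\emph{Step (iii): wires meet only at their common vertices.} Two axis-parallel
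lines that meet share at least $d-2$ fixed coordinates. Nonconsecutive links of
one staircase differ in a coordinate that is changed between them.

If two staircases share a gate, a meeting can involve only the two links of
each that are nearest to the gate. These lie in planes through the gate spanned
by disjoint pairs of directions, and such planes meet only at the gate.

In all other cases the shared coordinates are not fresh. The only links with
$d-2$ such coordinates are the first links at the ends of stubs. They are
parallel and have different first coordinates. Each extends only slightly in
the positive $x_2$ direction. In the negative direction it passes beyond the
ends of the other stubs, by the choice of their lengths.

\emph{Step (iv): values on the links.} The \emph{ratio} of a link from $p'$
through $p$ to the ground point $p''$ is
$|p-p''|/|p'-p''|\ge1-4|p-p'|$. For a vertex $p$, let $\Gamma(p)$ be the product
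of the ratios along the path from $p$ to the end of the stub. Place the gates
so that their paths have length at most $r$. At an anchor we then have
$\Gamma_{\tau l}\ge1-4(8d\rho+r)\ge0.9$. If the stub belongs to register $l$,
then $\Gamma_{\tau l}\ge1-60dr$, and so
\begin{equation}\label{eq:own}
\Gamma_{\tau l}(1+\lambda e_{\tau l})\ge(1-60dr)(1+120dr)\ge1.
\end{equation}
We claim that
\begin{equation}\label{eq:minmax}
R(\sigma)=\min_\tau\max_l
\big\{\Gamma_{\tau l}\big(X_{\tau l}(\sigma)-X_{\tau l}(\tau)\big)+R(\tau)\big\}.
\end{equation}
The term $\tau=\sigma$ equals $R(\sigma)$. For $\tau\ne\sigma$, apply Lemma
\ref{lm:reg} with $\sigma'=\tau$. It gives
$\max_l\Gamma_{\tau l}\Delta X_{\tau l}\ge1.8\,\omega$. For the origin,
$\Delta R\le12\le1.8\,\omega$. For register $k$ with $\Delta D_k\ne0$, we have
$\Delta R\le1.1\,\omega+1\le1.8\,\omega$. If $\Delta D_k=0$, then
$\Delta R\le(\Delta U_k)_+$, and \eqref{eq:own} applies. This proves
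\eqref{eq:minmax}.

Write $\hat\Theta_\sigma=\Gamma\Theta_\sigma$ at the vertices. At an anchor let
$\Theta_\sigma=v_\sigma$. At the next vertex let $\hat\Theta_\sigma$ be the
expression in braces in \eqref{eq:minmax}. Pass this value unchanged along the
staircase, and take the maximum or minimum at each gate. By \eqref{eq:minmax},
the value that reaches the end of the stub is $R(\sigma)$, as required. Put
$\Theta_\sigma=0$ at ground points, and interpolate linearly on the two pieces
of each link. All these values are bounded by $C_d\omega_1$.

The jump of $\Delta\Theta$ at $p$ along the link from $p'$ has the sign of
$\Delta\hat\Theta(p')-\Delta\hat\Theta(p)$. It is zero if $p$ is not a gate. At a
gate with input vertices $p'_1,p'_2$, we have
$\Delta\hat\Theta(p)\ge\min_j\Delta\hat\Theta(p'_j)$, so one of the two jumps is
nonpositive.

\emph{Step (v): interpolation.} Form a tensor grid from the breakpoints of the
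background, the coordinates $t$ of all vertices and endpoints of wires, and the
\emph{guards} $t\pm\delta$, with $\delta$ very small. Let $\Theta_\sigma$ be the
multilinear interpolant of the values above on the wires and of $v_\sigma$ at
all other grid points. Let $Z$ consist of those $t$ that occur in the
directions $I$. Then (a) and (b) hold.

It suffices to prove (c) at grid points. On the wires it follows from
linearity or from Step (iv), except at anchors and ground points. At these, a
transversal direction is flat. If neither $x$ nor any of its $2d$ neighbours
lies on a wire, use Lemma \ref{lm:flat}.

There remain points $x$ off the wires with a neighbour on a wire. Such a
neighbour can lie only in a direction in which $x$ has a guard coordinate, and
there are at most two of these directions. If the wire is a link, the last
sentence of Step (ii) provides a further direction that is flat. Suppose that
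$x$ is adjacent only to a stub. If its neighbour is the terminal, then
$\Theta_\sigma=v_\sigma$ there, and the guard direction is flat. If $x_1$ lies
strictly between the terminal and the next breakpoint of the background along
the stub, direction $1$ is flat. Otherwise the background vanishes on the
hyperplane through $x$ normal to $e_1$, and every direction $i\ne1$ without a
guard is flat.
\end{proof}

Choose a continuous, piecewise quadratic $\psi$ that vanishes outside
$(-1,1)$, satisfies $|\psi'|\le1/4$ and $\psi''\le-c$ in $(-1,1)$, and has a
negative jump at every grid coordinate in $(-1,1)$. The \emph{slack} is
$\zeta=\prod_i\psi(x_i)$.

\subsection{The address function}
When two inputs send different addresses to a register, the structures below it
are unrelated. The next function dominates their difference. It is essential
that $K$ does not depend on the number of registers or wires.

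\begin{lemma}[domination]\label{lm:dom}
There are $K=C_d\omega_1$, constants $c_1,C_1>0$ depending only on $d$, and a
function $H=H_0(x')\Pi$, with $|H_0|\le1/4$ and $H_0$ compactly supported in
$(-3,3)^{d-2}$, with the following properties.
\begin{itemize}
\item[(a)] Each $x$ with $|x'|_\infty\le1$ has a neighbourhood and an
$i\in I^-$ such that
\[
\partial_{ii}\big(pH+a\Theta_\sigma-a'\Theta_{\sigma'}+(|a|+|a'|)\zeta\big)\le0
\]
there, for all states and all $p\ge K(|a|+|a'|)$. The functions $\Theta$ may
also be replaced by $\pm E$.
\item[(b)] Each $x\in\mathbb R^d$ has a neighbourhood and an $i\in I^-$ such that
$\partial_{ii}H\le C_1$ there.
\item[(c)] Near the closed core of a register, in its local coordinates and for
every $i\in I^-$, we have $\partial_{ii}H\le-c_1$, and $J_iH\le-c_1$ where $y_i$
is an integer.
\end{itemize}
The same statements hold with $(H,I^-)$ replaced by $(-H,I^+)$.
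\end{lemma}

\begin{proof}
We use three functions of one variable, all bounded by absolute constants on
$[-3,3]$.

The function $b$ is piecewise linear. For $t\in Z$ it takes the values $4,3,0$ at
$t$, $t\pm\delta$, $t\pm2\delta$, and it vanishes outside these intervals. Its
jumps at $t$ and $t\pm\delta$ equal $-2/\delta$.

Let $b_0$ be continuous and piecewise quadratic, and zero outside $(-8,8)$. We
require $b_0''\le-1$ on $(-8,8)$, $b_0\ge1$ on $[-6,6]$, and jumps at most $-1$
at the integers of $[-6,6]$. Put
$\hat b(t)=\sum_{c\in\mathcal C}b_0((t-c)/r)$.

The function $q$ is concave and piecewise linear, with $|q'|\le2$ and no
breakpoints outside $[-1,1]$. Its jumps equal $-1$ at $0,\pm1$. They are
negative at all other grid coordinates in $(-1,1)$ and at all breakpoints of $b$
and $\hat b$. Define
\[
\Phi^\pm=\sum_{i\in I^\pm}q(x_i)
+\sum_{\substack{i,j\in I^\pm\\i<j}}b(x_i)b(x_j)
+\prod_{i\in I^\pm}\hat b(x_i),
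\qquad H_0=c_0\beta\,(\Phi^--\Phi^+).
\]
Here $\beta(x')$ is a product of fixed smooth nonnegative cutoffs, equal to $1$
on $[-2,2]$ and supported in $(-3,3)$. The constant $c_0=c_0(d)>0$ is chosen so
that $|H_0|\le1/4$.

We select $i\in I^-$ as follows, looking only at the coordinates in $I^-$. If two
of them lie within $\delta$ of $Z$, take one of these. Otherwise, if some
$b(x_i)>0$, take such an $i$. Otherwise the second sum in $\Phi^-$ has no jump at
$x$, and we take a direction in which $\prod\hat b$ has a nonpositive jump. Such
a direction exists, because a positive jump requires $\hat b(x_i)=0$, and then
the jumps in all other directions vanish. By Lemma \ref{lm:wire}(b), all three
parts of $\Phi^-$ have nonpositive jumps at $x$ in the selected direction.
Between breakpoints they are concave in this direction.

Now let $|x'|_\infty\le1$. We compare these jumps with the jumps of the other
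terms in (a), which are linear or concave between breakpoints.
\begin{enumerate}
\item The jumps of $E$, and the positive jumps of $\zeta$, occur at
$x_i\in\{0,\pm1\}$ and are at most $3\Pi$. There $q$ has jump $-1$.
\item The register terms of \eqref{eq:v} have jumps at most $C_d\omega_1/r$. Where
these occur, $\prod\hat b$ has jump at most $-1/r$.
\item The jumps of $W_\sigma$ are at most $C_d\omega_1/\delta$. On its support two
coordinates in $I^-$ lie within $\delta$ of $Z$. If the selected one is a grid
coordinate, the second sum in $\Phi^-$ has jump at most $-6/\delta$.
\end{enumerate}
In the last two cases $\Pi\ge0.16$. Thus $pH$ dominates all these jumps if
$K=C_d\omega_1$ with $C_d$ large. Since $q$ has a negative jump at every
breakpoint, the domination persists in a neighbourhood that does not depend on
the coefficients. This proves (a).

If $|x_i|\le1$ for all $i\in I^-$, the same selection gives
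$\partial_{ii}H=c_0\beta\Pi\,\partial_{ii}\Phi^-\le0$ nearby. If some $|x_i|>1$,
then $\Phi^-$ is affine in $x_i$ nearby, with slope at most $2$. This proves (b).
Near a closed core, $b=0$, $\hat b\ge1$, $\beta=1$ and $\Pi\ge1/2$, which gives
(c). The argument for $(-H,I^+)$ is the same, since $|I^+|\ge3$.
\end{proof}

\subsection{The multiscale functions}
Choose $\kappa=\kappa(d)\in(0,1/2]$ with $4\kappa\max\{C_1,3\}\le c_1$. Enlarge
$K$, independently of $P$, so that $K\ge\max\{8,2/\kappa\}$. Since
$\lambda\to0$ as $P\to\infty$, we can now fix $P$ so that
\begin{equation}\label{eq:par}
\lambda\omega_1\le\min\{\kappa/4,\ 1/(2KT^2)\}.
\end{equation}
From here on, constants may depend on all the choices made so far.

A \emph{node} $\mu$ is a word of at most $L$ registers. Its coordinates are given
by $\iota_\emptyset=\mathrm{id}$ and $\iota_{\mu k}=\iota_k\circ\iota_\mu$. Its
\emph{cube} is $\{|\iota_\mu|_\infty<1\}$ and its core is
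$\{|\iota_\mu|_\infty<3\}$. The core of the root is taken to be
$\overline\Omega$. The leaves are the cubes of the nodes of depth $L$.

An input $z$ assigns to each node an address $\alpha_\mu$, an amplitude $a_\mu$
and a coefficient $p_\mu$. At the root these are the empty word, $1$ and $0$. If
$\mu$ has depth less than $L$, let $\sigma_\mu$ be the state of
$(z_{\alpha_\mu v})_{v\in\mathcal V}$. If register $k$ reads $v$ in this state, put
\begin{equation}\label{eq:ap}
\alpha_{\mu k}=\alpha_\mu v,\qquad
a_{\mu k}=\lambda\Lambda_k(\sigma_\mu)a_\mu,\qquad
p_{\mu k}=\kappa p_\mu+D_k(\sigma_\mu)a_\mu.
\end{equation}
Thus $a_\mu$ and $p_\mu$ depend only on $\mu$ and $\alpha_\mu$, and
\begin{equation}\label{eq:match}
a_{\mu k}z_{\alpha_{\mu k}}=\lambda a_\mu U_k(\sigma_\mu).
\end{equation}
Let $V_\mu=W_{\sigma_\mu}+\sum_k(U_kY+D_kSY)\circ\iota_k$, evaluated in the state
$\sigma_\mu$, and let $V_\mu=0$ at depth $L$. Define
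\begin{equation}\label{eq:u}
u_z^\pm=\pm\zeta_*+\sum_\mu
\big(a_\mu z_{\alpha_\mu}E+a_\mu V_\mu+p_\mu H\pm|a_\mu|\zeta\big)\circ\iota_\mu.
\end{equation}
Here $\zeta_*=\sum_i\psi_*(x_i)$ takes values in $(0,1/4]$ on $[-6,6]^d$, and
$\psi_*$ is piecewise quadratic with $\psi_*''\le-c$ and negative jumps at
$0,\pm\rho,\pm1,\pm4$. It serves as the slack of a parent of the root.

\section{Analysis of the barriers}\label{sec:ana}
Fix inputs $z,z'$ and put $w=u_z^+-u_{z'}^-$. A node is \emph{shared} if its two
addresses agree, and \emph{split} otherwise. Descendants of split nodes are
split. At a shared node $a=a'$ and $p=p'$. The \emph{size} of a node is
$s_\mu=|a_\mu|$ if it is shared, and $s_\mu=|p_\mu-p'_\mu|$ if it is split.

\begin{lemma}[sizes]\label{lm:size}
We have $2rs_\mu\le s_{\mu k}\le s_\mu$. If $\mu$ is split and lies $j$ levels
below its first split ancestor, possibly itself, then
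\begin{equation}\label{eq:size}
s_\mu\ge2^jK(|a_\mu|+|a'_\mu|),\qquad
\frac{p_{\mu k}-p'_{\mu k}}{p_\mu-p'_\mu}\in[\kappa/2,2\kappa].
\end{equation}
\end{lemma}
\begin{proof}
A split child of a shared node of amplitude $a$ has size
$|a\Delta D_k|\in[|a|/T^2,|a|]$. The moduli of its two amplitudes sum to at most
$2\lambda\omega_1|a|$. By \eqref{eq:par}, the first inequality in
\eqref{eq:size} holds for $j=0$.

If it holds at $\mu$, then the digit terms in \eqref{eq:ap} contribute at most
$s_\mu/K\le\kappa s_\mu/2$. This gives the second statement. Amplitudes are
multiplied by at most $\kappa/4$ in modulus, so the first inequality holds at
$\mu k$ with $j+1$. In every case, including that of a shared child,
$\lambda s_\mu\le s_{\mu k}\le s_\mu$. Finally, $\lambda\ge2r$.
\end{proof}

\begin{theorem}[uniform concavity in one direction]\label{thm:conc}
Let $x\in\overline\Omega$. Let $\mu$, of depth $J$, be the deepest node whose core
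contains $x$. On the ball of radius $cr^J$ about $x$,
\begin{equation}\label{eq:bounds}
|\nabla w|\le Cs_\mu r^{-J},\qquad
|\partial_{ij}w|\le Cs_\mu r^{-2J}\quad(i\ne j).
\end{equation}
Unless $x$ lies in a leaf that is exceptional in {\rm(B2)}, there is an $i$ such
that $\partial_{ii}w\le-cs_\mu r^{-2J}$ on this ball.
\end{theorem}

\begin{proof}
Work in the coordinates $y=\iota_\mu(x)$, and drop the index $\mu$. Outside the
cores of its children, the only terms of \eqref{eq:u} that come from
descendants of $\mu$ are the children's multiples of $E$. By \eqref{eq:match},
near $x$ we have
\begin{equation}\label{eq:local}
w=a\Theta_\sigma-a'\Theta_{\sigma'}+(p-p')H+(|a|+|a'|)\zeta+w_0.
\end{equation}
At depth $L$, read $z_\alpha E$ for $\Theta_\sigma$. The function $w_0$ collects
$2\zeta_*$ and the terms of the proper ancestors.

Near the closed core of a register, the functions $E$ and $W_\sigma$ of the
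parent vanish, and $Y=1$. So each ancestor contributes a constant, a multiple
of $S$ in the coordinates of its child, a positive multiple of $\zeta$, and a
multiple of $H$. The multiple of $S$ is zero if that child is shared. The
multiple of $H$ is zero if the ancestor is shared.

The coefficients of the terms of any node are bounded by $C$ times its size.
By Lemma \ref{lm:size}, the ancestor of depth $j$ has size at most
$(2r)^{j-J}s_\mu$. Summing over $j$ gives \eqref{eq:bounds}.

All slack terms in $w_0$ are concave in every coordinate direction. The slack of
the parent is strictly concave in each direction. In the coordinates $y$ it has
negative jumps at all breakpoints of $E$ and, if $\mu$ is not the root, of $S$.
We now distinguish four cases.

\emph{Case 1: $\mu$ is shared and $|y|_\infty<1$.} If $J<L$, use Lemma
\ref{lm:wire}(c), with the states interchanged when $a<0$. Then apply (S) with
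the slack of $\mu$. If $J=L$, the function $a(z_\alpha-z'_\alpha)E$ has a flat
direction at every $y\ne0$ in the cube. At $y=0$ its jumps are nonpositive,
unless the leaf is exceptional. Again (S) applies.

\emph{Case 2: $\mu$ is shared and $|y|_\infty\ge1$.} Here
$w=eE+2|a|\zeta+w_0$, with $e\in\{0,\pm2|a|\}$. We apply (S) with the slack of the
parent.

If $|y|_\infty>1$, then $\zeta=0$ nearby and $E$ has a flat direction. Suppose
next that $|y|_\infty=1$ and that two coordinates equal $\pm1$. Take $i$ among
these coordinates, in $I$ if possible. The jumps and second derivatives of both
$E$ and $\zeta$ in direction $i$ vanish at $y$.

Suppose finally that $|y_i|=1$ and $|y_j|<1$ for all $j\ne i$. Then $\zeta$ is
concave nearby in each direction $j\ne i$. We are done unless $eJ_jE(y)>0$ for
all these $j$. That forces $i\in I$, $y_j=0$ for all $j\ne i$, and $e=-2|a|$. At
this point $J_iE=1$ and $J_i\zeta\le1$, so direction $i$ can be used.

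In the remaining cases $\mu$ is split. By symmetry assume $p>p'$. By
\eqref{eq:size}, the same sign holds at all split ancestors. Lemma
\ref{lm:dom}(c) shows that their terms are concave in all directions of $I^-$.
Using the slack of the parent if it is shared, and its multiple of $H$ if it is
split, we obtain
\begin{equation}\label{eq:w0}
\partial_{ii}w_0\le-cs_\mu\qquad(i\in I^-)
\end{equation}
in the coordinates $y$.

\emph{Case 3: $\mu$ is split and $|y'|_\infty\le1$.} Combine \eqref{eq:size},
Lemma \ref{lm:dom}(a) and \eqref{eq:w0}.

\emph{Case 4: $\mu$ is split and $|y'|_\infty>1$.} Now $w=s_\mu H+eE+w_0$, with
$|e|\le s_\mu/K$. Suppose first that the parent $\hat\mu$ is split, and take $i$
from Lemma \ref{lm:dom}(b). The first term has second derivative at most
$C_1s_\mu$. The second has jumps at most $3s_\mu$, located at integers. Since
$s_\mu\le2\kappa s_{\hat\mu}$, the choice of $\kappa$ and Lemma \ref{lm:dom}(c) for
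the parent give $\partial_{ii}w\le-c_1s_{\hat\mu}/2$.

Suppose instead that the parent is shared. By \eqref{eq:ap}, the coefficient of
$S$ in $w_0$ is exactly $s_\mu$. Apart from constants and slack terms,
\[
w=s_\mu S+f(y')\Pi,\qquad |f|\le s_\mu/4+2s_\mu/K\le s_\mu/2.
\]
If $y_{d-1}$ or $y_d$ is not an integer, this function is affine in that
direction. If $y_{d-1}=y_d=0$, its jump in direction $d$ is $-s_\mu-2f\le0$. At
the other integer pairs $\Pi=0$, so its jump and second derivatives in direction
$1$ vanish. The breakpoints of $f$ in direction $1$ are those of $E$. In each
situation (S) applies with the slack of the parent.

It remains to make the neighbourhoods and constants uniform. In every case we
estimated only the terms of $\mu$ and its parent, and discarded the others by
concavity. In Cases 1 and 2 the normalized coefficients take finitely many
values. In Cases 3 and 4 the estimates are uniform in the normalized
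coefficients. The arguments hold on the closed core of $\mu$ with the open
cores of its children removed, and with the cube removed if it is an
exceptional leaf. This is a compact set, and in the coordinates $y$ there are
only finitely many possibilities for it and for the position of the parent. A
finite covering gives a uniform radius and a uniform constant. Scaling back by
$r^J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bar} (barriers)]
The bound on $\Adv(G)$ is \eqref{eq:adv}. Let $\hat\beta$ be a smooth function
with values in $[0,1]$, equal to $1$ on $[-1,1]^d$ and supported in $(-3,3)^d$.
Put
\[
\ell=1-\sum_{j=1}^L(r^{j-1}-r^j)\sum_{\mu\text{ of depth }j}\hat\beta\circ\iota_\mu.
\]
With $J$ as in Theorem \ref{thm:conc}, we have $\ell\simeq r^J$,
$|\nabla\ell|\le C$ and $|D^2\ell|\le Cr^{-J}$. For an even mollifier
$\varrho\ge0$ supported in the unit ball and a small constant $\epsilon>0$, define
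\[
\tilde f(x)=\int f(x+\epsilon\ell(x)t)\,\varrho(t)\,dt.
\]
This operation is linear and does not depend on $z$. Applying it to
\eqref{eq:u} gives $\tilde u_z^\pm$.

Write $n(t)=e_i+\epsilon(\partial_i\ell)t$. Then
\[
\partial_{ii}\tilde w
=\sum_{j,k}\int(\partial_{jk}w)\,n_jn_k\,\varrho\,dt
+\epsilon\,\partial_{ii}\ell\int\nabla w\cdot t\,\varrho\,dt,
\]
where the derivatives of $w$ are taken at $x+\epsilon\ell t$, in the sense of
distributions. Let $\m=s_\mu r^{-2J}$ denote the local scale of the Hessian,
and let $i$ be the direction given by Theorem \ref{thm:conc}. The term $j=k=i$
is at most $-c\m$.

For $j\ne i$ we have $|n_j|\le C\epsilon$. By \eqref{eq:bounds}, the mixed terms
and the last integral term are $O(\epsilon\m)$. For $j=k\ne i$, one integration
by parts in $t$ gives the bound
\[
C\epsilon^2(\epsilon\ell)^{-1}\|\nabla w\|_{L^\infty(\text{ball})}\le C\epsilon\m.
\]
Fix $\epsilon$ so small that these errors are absorbed. Then
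$\partial_{ii}\tilde w\le-c\m$ on a ball of radius $cr^J$ about $x$. On this
ball $|D^2\tilde w|\le C\m$ by \eqref{eq:bounds}, whether or not $x$ is
exceptional.

Second differences are averages of second derivatives. For $h\le cr^L$ we
conclude that $|\eta|\le C\m$ always, and that $\min_i\eta_i\le-c\m$ outside
exceptional leaves. This proves (B2), and (B3) follows from Lemma
\ref{lm:size}.

By \eqref{eq:par} and \eqref{eq:ap}, the numbers $|a_\mu|$ and $|p_\mu|$ are
bounded by a geometrically decaying function of the depth. Hence
$|u_z^\pm|\le C$. Near $\partial\Omega$ only $\pm\zeta_*$ remains. Near the origin
only the terms of the root and $\zeta_*$ occur, with $E(0)=2$, $W_\sigma(0)=0$
and $0\le\zeta+\zeta_*\le1/2$. These terms are uniformly Lipschitz, so (B1) holds
if $\epsilon$ was chosen small enough.
\end{proof}

\end{document}
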